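# A Finite-Width Comparison Principle for the Simplicity Bias of ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomly initialized ReLU networks are believed to favor simple functions, and to favor them more as they get deeper. The main theorems behind this belief concern the Gaussian process obtained at infinite width. This paper proves their counterparts at every finite width and depth. The tool is an exact inequality: for every submodular measure of complexity, a ReLU network with sign-symmetric weights is on average no more complex than an affine function built from the same weights. For bias-free Gaussian networks, each added layer lowers the expected entropy of the labels on every data distribution, and stochastically increases the distance to the decision boundary in every norm. Two inputs receive opposite signs with probability $O(1/L)$ at depth $L$, uniformly in the widths. Among continuous nonconstant activations, only those that are linear on each half-line obey the comparison. We also find the limiting distribution of the distance to the decision boundary. On $d$-bit strings, over a polynomial range of depths, it is $\frac12|Z|\sqrt{d/\ln d}$ with $Z$ standard normal.

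**Keywords:** simplicity bias, random ReLU network, finite width, submodularity, Slepian's inequality, adversarial distance

## 1. Introduction

The number of linear pieces of a ReLU network can grow exponentially with its depth [20], yet networks with random weights tend to compute very regular functions. Valle-Pérez, Camargo and Louis [23] proposed this simplicity bias as an explanation of generalization.

Two theorems give the proposal a precise form. Mingard et al. [18] proved that adding a bias-free ReLU layer lowers the expected entropy of the class proportions, on any set of inputs. De Palma, Kiani and Lloyd [7] proved that the nearest $d$-bit string with a different label lies at average Hamming distance at least $(1-o(1))\sqrt{d/(2\pi\ln d)}$. They supported the sharpness of this order by a heuristic argument and experiments.

Both theorems first send all widths to infinity. Their conclusions involve up to $2^d$ inputs at once, far more than the width of any real network. The Gaussian approximation also breaks down when the depth is comparable to the width. This leaves a basic question open: does depth make a network of a given finite width simpler, and how far is its decision boundary from a given input?

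In this work we answer the question without a Gaussian approximation. Negating the weights into and out of a ReLU unit turns $\max(t,0)$ into $\min(t,0)$. If the rest of the path to the output is linear, the two resulting networks are the pointwise maximum and minimum of two simpler networks. In one of these the unit is the identity, and in the other it is deleted. Many measures of complexity are submodular, which means that taking the maximum and minimum of two functions does not increase their total complexity. We can therefore remove the nonlinearities one at a time, starting at the output, with no error term.

This proves the entropy theorem and the Hamming lower bound for all widths and depths. Measuring the slack in each step gives a rate of simplification that is uniform in the widths. A separate argument shows that the resulting bound on the distance to the boundary is asymptotically exact.

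**Paper Structure.** Section 2 reviews related work, and Section 3 defines the complexity measures and the networks. Section 4 states the comparison with linear networks. Section 5 treats monotonicity in depth, and Section 6 the distance to the decision boundary. Section 7 concludes. The proofs are in the appendix.

## 2. Related Work

**Simplicity Bias at Infinite Width.** The closest works are [18] and [7]. Besides their infinite-width theorem, Mingard et al. determine the exact distribution of the class sizes for a perceptron on $\{0,1\}^d$. For finite ReLU networks they bound the probability of the all-zero function from below. De Palma et al. also show that linearly many random bit flips are needed to change a label. In [8] they treat $\ell^p$ distances and convolutional networks, again at infinite width. Yang and Salman [24] study the bias through the spectrum of the limiting kernel.

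**Random Networks of Finite Width.** Quantitative central limit theorems [3, 5, 11] compare a wide network with its Gaussian limit. Their error terms do not permit exact inequalities or arbitrarily narrow layers. Jakub and Nica [16] approximate the evolution of the angle between two inputs. Giryes, Sapiro and Bronstein [12] study how the size of a data set propagates through random layers, and Dittmer, King and Maass [10] measure its Gaussian width numerically. Lipschitz estimates [9] yield robustness guarantees, up to multiplicative factors, under conditions on the width. In the other direction, [2, 6, 19] construct Euclidean adversarial examples. Our Theorem 6 uses Gaussian conditioning on the gradient, as Montanari and Wu [19] do at fixed depth.

**Comparison Inequalities and Sign Symmetry.** Slepian's inequality [22] compares Gaussian vectors with ordered correlations, and it extends to supermodular test functions [21]. Sign flips are a standard way to replace the activation pattern at one input by independent coins [1, 14]. This gives, for example, the expected length of the image of a curve [13]. Pairing signs one coordinate at a time is also the method of the contraction principle [17]. Applied to a variance-preserving ReLU network, that principle loses a factor $\sqrt2$ per layer.

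**Contribution of This Work.** We show that the replacement of activation patterns by coins, which is an identity at one input, is an inequality for all inputs jointly. It loses no constant, so it can be iterated to any depth. To our knowledge, this gives the first finite-width proofs of the depth monotonicity in [18] and the lower bounds in [7]. We also prove the matching upper bound on the Hamming distance for bias-free networks.

## 3. Preliminaries

We write $\sigma(t)=\max(t,0)$, and $\vee,\wedge$ for the pointwise maximum and minimum. The Euclidean norm is $|\cdot|$. The letter $Z$ denotes a standard normal variable, and $\gamma$ a standard Gaussian vector. The Gaussian width of a nonempty compact set $K$ is
$$\omega(K)=\mathbb E\max_{x\in K}\langle\gamma,x\rangle .$$

### 3.1 Submodular Measures of Complexity

Let $\mathcal V$ be the space of continuous piecewise affine functions on $\mathbb R^d$. The *label* of $x$ under $f\in\mathcal V$ is $\mathbf 1\{f(x)>0\}$.

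**Definition 1 (Submodularity).** A functional $\Phi:\mathcal V\to\mathbb R$ is submodular if
$$\Phi(f\vee f')+\Phi(f\wedge f')\le\Phi(f)+\Phi(f')\qquad\text{for all }f,f'\in\mathcal V.$$

Given a probability measure $\mu$ on $\mathbb R^d$, let $T(f)=\mu\{x:f(x)>0\}$. The entropy studied in [18] is $H(T(f))$, where $H$ is the binary entropy in bits.

**Lemma 1.** *The following functionals are submodular.*

- *(a) $\psi(T(f))$, for any concave $\psi:[0,1]\to\mathbb R$.*
- *(b) The indicator that the label is not constant on a compact set $K$.*
- *(c) The indicator that $f(x)f(y)<0$, for fixed $x,y$.*
- *(d) The oscillation $\max_K f-\min_K f$.*
- *(e) The Euler characteristic of $\{x\in P:f(x)\ge0\}$ for a convex polytope $P$, and its negative.*

Whenever we average over weights, $\Phi$ is assumed to be measurable in the weights and bounded below on networks of each fixed size. All five examples have these properties.

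### 3.2 Network Architectures

**General Feedforward Networks.** A network with $N$ hidden units is given by
$$z_i(x)=\langle\alpha_i,x\rangle+b_i+\sum_{j<i}c_{ij}\,\sigma(z_j(x)),\qquad i=1,\dots,N+1,$$
and its output is $f=z_{N+1}$. To *flip* hidden unit $i$ is to negate $\alpha_i$, $b_i$, all $c_{ij}$ with $j<i$, and all $c_{ki}$ with $k>i$.

**Definition 2 (Flip Symmetry).** A random network is *flip-symmetric* if flipping any one hidden unit preserves the joint law of its parameters. It has a *Gaussian input layer* if $\alpha_i=U^\top\xi_i$ for all $i$, where $U$ has independent standard normal entries and is independent of $(\xi,b,c)$.

Fully connected networks with independent symmetric weights and biases are flip-symmetric. So are residual networks with blocks $h\mapsto h+V\sigma(Wh+b)$ and such weights. The definition places no condition on widths, depth or variances.

**Standard Networks.** Given widths $m_1,m_2,\dots\ge1$ and $m_0=d$, let $W_\ell\in\mathbb R^{m_\ell\times m_{\ell-1}}$ have independent $N(0,2/m_\ell)$ entries. The *standard network* of depth $L$ is
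$$h_0(x)=x,\qquad h_\ell(x)=\sigma(W_\ell h_{\ell-1}(x)),\qquad f_L(x)=\langle g,h_L(x)\rangle,$$
where $g\sim N(0,I)$ and all weights are independent. Thus $f_0$ is a random perceptron. The choice of variances does not affect the labels.

## 4. Comparison with Linear Networks

### 4.1 Fixed Weights

For $s\in\{\vee,\wedge,0,1\}^N$, let $f^s$ be the network in which unit $i$ applies $t\vee0$, $t\wedge0$, $0$ or $t$, according to $s_i$. If $s\in\{\vee,\wedge\}^N$, then $f^s$ is the original network with some units flipped. If $s\in\{0,1\}^N$, then $f^s$ is affine.

**Theorem 1.** *Fix the parameters of a network and an integer $0\le k\le N$. Let $S$ and $S'$ have their first $k$ coordinates equal to $\vee$. Let their other coordinates be independent, uniform on $\{\vee,\wedge\}$ for $S$ and uniform on $\{0,1\}$ for $S'$. Then every submodular $\Phi$ satisfies*
$$\mathbb E\,\Phi(f^S)\le\mathbb E\,\Phi(f^{S'}).$$
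*The same holds for an activation $\tilde\sigma$ equal to $at$ for $t\ge0$ and $a't$ for $t\le0$. The four unit types are then $\tilde\sigma(t)$, $-\tilde\sigma(-t)$, $a't$ and $at$.*

### 4.2 Random Weights

Let $f^{\rm lin}$ denote the affine function $f^{S'}$ for $k=0$, with $S'$ independent of the weights.

**Corollary 1.** *Every flip-symmetric network satisfies $\mathbb E\,\Phi(f)\le\mathbb E\,\Phi(f^{\rm lin})$ for all submodular $\Phi$. In particular:*

- *(a) For any convex polytope $P$, the expected Euler characteristic of $\{x\in P:f(x)\ge0\}$ lies in $[0,1]$.*
- *(b) Suppose the network is fully connected and bias-free, with independent, symmetric, atomless weights. For $\mu$ uniform on $\{0,1\}^d$, we have $\mathbb E\,H(T(f))\le1/(2\ln2)<0.73$.*

For comparison, a uniformly random Boolean function has entropy $1-o(1)$ as $d\to\infty$.

## 5. Monotonicity in Depth

### 5.1 Adding One Layer

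For Gaussian weights, linearizing only the last hidden layer returns the previous network, up to a random scale.

**Theorem 2.** *Consider standard networks with arbitrary widths, and let $L\ge0$ and $m=m_{L+1}$. Put $R=(\frac2m\sum_{i\le m}B_iG_i^2)^{1/2}$, where the $B_i$ are fair $\{0,1\}$ coins and the $G_i$ are standard normal, all independent of each other and of $f_L$. Then every submodular $\Phi$ satisfies*
$$\mathbb E[\Phi(f_{L+1})\mid W_1,\dots,W_L]\le\mathbb E[\Phi(Rf_L)\mid W_1,\dots,W_L].$$
*If $\Phi$ depends only on the labels and $\Phi(0)=0$, then*
$$\mathbb E\,\Phi(f_{L+1})\le(1-2^{-m})\,\mathbb E\,\Phi(f_L).$$

Let $\Delta$ denote the distance from a fixed input to the set of inputs with the other label. It is measured in a norm on $\mathbb R^d$ or in Hamming distance on $\{-1,1\}^d$. If there is no such input, we set $\Delta=\infty$ and $\Delta=d$, respectively.

**Corollary 2.** *For standard networks with arbitrary widths:*

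- *(a) For every $\mu$, the expected entropy $\mathbb E\,H(T(f_L))$ decreases in $L$, strictly so while it is positive.*
- *(b) The distance $\Delta$ is stochastically nondecreasing in $L$.*
- *(c) For every compact $K$, the sequence $\omega(h_L(K))$ is a supermartingale. Hence $\mathbb E\,\omega(h_L(K))\le\omega(K)$.*

Part (a) is the monotonicity theorem of [18] without the infinite-width assumption. Some restriction on biases is needed for monotonicity of the labels. A bias in the new output unit can separate $x$ from $2x$, which no bias-free network does.

### 5.2 A Rate That Is Uniform in the Widths

The factor $1-2^{-m}$ only accounts for layers in which every unit is inactive. The next result gives a gain that persists in wide layers.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all standard networks and all nonzero $x,y$ at angle $\theta$,*
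$$\mathbb P\big(f_L(x)f_L(y)<0\big)\le\frac{\theta}{\pi+cL\theta}.$$
*Consequently, if $\mu\{0\}=0$ and $L\ge1$, then $T=T(f_L)$ satisfies*
$$\mathbb E\min(T,1-T)\le\frac1{cL}+\sum_{\ell\le L}2^{-m_\ell}.$$

By Jensen's inequality, the expected entropy is $O(\log L/L)$ whenever all widths are at least $2\log_2L$. The order $1/L$ in Theorem 3 cannot be improved uniformly in the widths, because at infinite width the angle is asymptotic to $3\pi/L$ [15].

### 5.3 On the Choice of Activation

The activations in Theorem 1 are the only ones for which a hidden layer always simplifies the labels.

**Theorem 4.** *Let $\tilde\sigma:\mathbb R\to\mathbb R$ be continuous and nonconstant. Let $f(x)=\sum_{i\le m}g_i\tilde\sigma(\langle w_i,x\rangle)$ on $\mathbb R^2$, with independent standard Gaussian weights. The following are equivalent.*

- *(i) For all $m$ and all nonzero $x,y$, the labels of $x$ and $y$ differ with probability at most $\angle(x,y)/\pi$, which is the value for a perceptron.*
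- *(ii) $\tilde\sigma$ is linear on each of $[0,\infty)$ and $(-\infty,0]$, with $\tilde\sigma(0)=0$.*

## 6. Distance to the Decision Boundary

Call a compact set $K$ an *$r$-perturbation set* if it contains a unit vector $x_0$ and lies within Euclidean distance $r$ of $x_0$. Let $p(K)$ be the probability that the label is not constant on $K$. This is the probability that $K$ contains an adversarial example for $x_0$.

### 6.1 General Perturbation Sets

**Theorem 5.** *For every flip-symmetric network with a Gaussian input layer and every $r$-perturbation set $K$,*
$$p(K)\le\mathbb P\big(|Z|\le\omega(K)\big)+3r^{2/3}.$$

This bound allows biases and skip connections, and no feature of the architecture appears in it. Standard networks attain it over a polynomial range of depths.

**Theorem 6.** *For every $\epsilon>0$ there is $\delta>0$ with the following property. Consider a standard network of depth $L\ge1$, in any input dimension, whose hidden widths are at least $m$. If $Lr\le\delta$ and $L^3\le\delta m$, then every $r$-perturbation set $K$ satisfies*
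$$p(K)\ge\mathbb P\big(|Z|\le\omega(K)\big)-\epsilon.$$

### 6.2 Hamming Distance and Norms

**Corollary 3.** *Fix $x\in\{-1,1\}^d$, use Hamming distance, and let $d\to\infty$.*

- *(a) For any flip-symmetric networks with Gaussian input layers, $\mathbb E\Delta\ge(1-o(1))\sqrt{d/(2\pi\ln d)}$. Moreover, there is an absolute $c_0>0$ such that, if the bits are flipped in an order independent of the network, the label survives the first $\lfloor c_0d\rfloor$ flips with probability at least $1/2$.*
- *(b) For standard networks with $1\le L=o((d\ln d)^{1/4})$ and $L^3=o(m)$,*
$$2\Delta\sqrt{\frac{\ln d}{d}}\ \longrightarrow\ |Z|\quad\text{in distribution}.$$

Part (a) extends both lower bounds of [7] to all widths and depths. Part (b) imposes no upper bound on the widths, so it also applies to the bias-free Gaussian process limit.

**Corollary 4.** *Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual norm $\|\cdot\|_*$, and put $\Lambda=\mathbb E\|\gamma\|_*/\max_{\|u\|\le1}|u|$. For $x\ne0$, let $\bar\Delta=\Delta\,\mathbb E\|\gamma\|_*/|x|$. Suppose $\Lambda\to\infty$.*

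- *(a) For any flip-symmetric networks with Gaussian input layers, $\limsup\mathbb P(\bar\Delta\le a)\le\mathbb P(|Z|\le a)$ for all $a>0$.*
- *(b) For standard networks with $1\le L=o(\Lambda)$ and $L^3=o(m)$, we have $\bar\Delta\to|Z|$ in distribution.*

All $\ell^p$ norms are covered as $d\to\infty$. The order of $\Lambda$ is $\sqrt d$ for $2\le p\le\infty$, it is $d^{1-1/p}$ for $1<p<2$, and it is $\sqrt{\ln d}$ for $p=1$.

## 7. Conclusion

For submodular measures of complexity, the simplicity bias of random ReLU networks follows from sign symmetry and from the fact that a ReLU is a maximum of two linear functions. Large width is not needed. Table 1 compares the results with their predecessors.

**Table 1.** Simplicity bias at infinite and finite width.

| Property | Earlier result | This paper |
|---|---|---|
| Entropy decreases with depth | Infinite width [18] | All widths |
| Opposite signs have probability $O(1/L)$ | Infinite width [15] | All widths |
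| Lower bound on Hamming distance | Infinite width [7] | All widths and depths |
| Matching upper bound | Heuristic [7] | Limit law for bias-free networks |
| Lower bound on $\ell^p$ distance | Infinite width [8] | All widths and depths, sharp constant |

The results concern a scalar output and do not cover convolutional weight sharing, which [8] does treat at infinite width. They also make no claim about measures of complexity that are not submodular, and we have not addressed the description-length measures used in [23].

## References

1. Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
2. P. Bartlett, S. Bubeck, Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. NeurIPS, 2021.
3. A. Basteri, D. Trevisan. Quantitative Gaussian approximation of randomly initialized deep neural networks. *Machine Learning*, 2024.
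4. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
5. L. Celli. Wide neural networks with general weights: convergence rate and explicit dependence on the hyper-parameters. arXiv:2601.21539.
6. A. Daniely, H. Schacham. Most ReLU networks suffer from $\ell^2$ adversarial perturbations. NeurIPS, 2020.
7. G. De Palma, B. Kiani, S. Lloyd. Random deep neural networks are biased towards simple functions. NeurIPS, 2019.
8. G. De Palma, B. Kiani, S. Lloyd. Adversarial robustness guarantees for random deep neural networks. ICML, 2021.
9. S. Dirksen, P. Finke, P. Geuchen, D. Stöger, F. Voigtlaender. Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv:2506.19695.
10. S. Dittmer, E. King, P. Maass. Singular values for ReLU layers. arXiv:1812.02566.
11. S. Favaro, B. Hanin, D. Marinucci, I. Nourdin, G. Peccati. Quantitative CLTs in deep neural networks. *Probability Theory and Related Fields*, 2025.
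12. R. Giryes, G. Sapiro, A. Bronstein. Deep neural networks with random Gaussian weights: a universal classification strategy? *IEEE Transactions on Signal Processing*, 2016.
13. B. Hanin, R. Jeong, D. Rolnick. Deep ReLU networks preserve expected length. ICLR, 2022.
14. B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. *Communications in Mathematical Physics*, 2020.
15. S. Hayou, A. Doucet, J. Rousseau. On the impact of the activation function on deep neural networks training. ICML, 2019.
16. C. Jakub, M. Nica. Depth degeneracy in neural networks: vanishing angles in fully connected ReLU networks on initialization. arXiv:2302.09712.
17. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
18. C. Mingard, J. Skalse, G. Valle-Pérez, D. Martínez-Rubio, V. Mikulik, A. Louis. Neural networks are a priori biased towards Boolean functions with low entropy. arXiv:1909.11522.
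19. A. Montanari, Y. Wu. Adversarial examples in random neural networks with general activations. *Mathematical Statistics and Learning*, 2023.
20. G. Montúfar, R. Pascanu, K. Cho, Y. Bengio. On the number of linear regions of deep neural networks. NeurIPS, 2014.
21. A. Müller, M. Scarsini. Some remarks on the supermodular order. *Journal of Multivariate Analysis*, 2000.
22. D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 1962.
23. G. Valle-Pérez, C. Camargo, A. Louis. Deep learning generalizes because the parameter-function map is biased towards simple functions. ICLR, 2019.
24. G. Yang, H. Salman. A fine-grained spectral perspective on neural networks. arXiv:1907.10599.

# APPENDIX

## A. Proofs

### Lemma 1 (submodular functionals)

*Proof.* (a) The positive sets of $f\vee f'$ and $f\wedge f'$ are the union and the intersection of those of $f$ and $f'$. Hence $T(f\vee f')+T(f\wedge f')=T(f)+T(f')$, and both $T(f)$ and $T(f')$ lie between the two terms on the left. Concavity gives the claim.

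For (b)–(d), note that $\Phi$ is submodular if one of $\Phi(f\vee f')$ and $\Phi(f\wedge f')$ equals $\max(\Phi(f),\Phi(f'))$ and the other is at most $\min(\Phi(f),\Phi(f'))$. This applies to each of
$$\max_Kf,\qquad-\min_Kf,\qquad\mathbf 1\{\max_Kf>0\},\qquad\mathbf 1\{\min_Kf\le0\},\qquad-\mathbf 1\{f(x)>0,\ f(y)\ge0\}.$$
Sums of submodular functionals are submodular. The first two functionals sum to (d). The next two sum to one plus (b). For (c), write
$$\mathbf 1\{f(x)>0>f(y)\}=\mathbf 1\{f(x)>0\}-\mathbf 1\{f(x)>0,\ f(y)\ge0\},$$
and add the same expression with $x$ and $y$ exchanged.

(e) The sets in question are finite unions of convex polytopes. On such sets the Euler characteristic satisfies $\chi(A\cup B)+\chi(A\cap B)=\chi(A)+\chi(B)$, so Definition 1 holds with equality. ∎

### Theorem 1 (comparison for fixed weights)

*Proof.* Take $S$ and $S'$ independent. For $k\le i\le N$, let $S^{(i)}$ agree with $S$ in the first $i$ coordinates and with $S'$ in the rest. Then $S^{(N)}=S$ and $S^{(k)}=S'$.

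Fix $i>k$ and condition on the coordinates other than $i$, which are shared by $S^{(i)}$ and $S^{(i-1)}$. Every unit after $i$ is linear. If unit $i$ applies the function $\psi$, the output is therefore
$$x\mapsto u(x)+c\,\psi(z_i(x)),$$
where the functions $u,z_i$ and the constant $c$ do not depend on $\psi$.

Write $f_\vee,f_\wedge,f_{(0)},f_{(1)}$ for the outputs under the four choices of $\psi$. If $c\ge0$, then $f_\vee=f_{(0)}\vee f_{(1)}$ and $f_\wedge=f_{(0)}\wedge f_{(1)}$. If $c<0$, the two are exchanged. In both cases
$$\Phi(f_\vee)+\Phi(f_\wedge)\le\Phi(f_{(0)})+\Phi(f_{(1)}).$$
Averaging gives $\mathbb E\,\Phi(f^{S^{(i)}})\le\mathbb E\,\Phi(f^{S^{(i-1)}})$. Chaining these inequalities proves the claim.

For the general activation, $\tilde\sigma(t)$ and $-\tilde\sigma(-t)$ are the functions $at\vee a't$ and $at\wedge a't$ in some order. The same argument applies. ∎

### Corollary 1 (comparison for random weights)

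*Proof.* Flipping a unit replaces $\sigma(t)$ by $-\sigma(-t)=t\wedge0$. So flip symmetry implies that $f^S$ has the law of $f$. Average Theorem 1 with $k=0$ over the parameters.

(a) By Lemma 1(e), the expectation is the same for $f$ and $f^{\rm lin}$. For an affine function the set is convex or empty, so its Euler characteristic is $1$ or $0$.

(b) We have $f^{\rm lin}(x)=\langle v,x\rangle$ with $v=W_1^\top\xi$, where $\xi$ is independent of the first weight matrix $W_1$. If $\xi=0$, the entropy is zero. Given $\xi\ne0$, the coordinates of $v$ are independent, symmetric and atomless.

We recall the perceptron computation of [18]. The set $J=\{i:v_i<0\}$ is uniform and independent of $(|v_i|)_i$. For each $A\subseteq\{1,\dots,d\}$,
$$\langle v,\mathbf 1_A\rangle=\sum_{i\in A\triangle J}|v_i|-\sum_{i\in J}|v_i|.$$
The subset sums are almost surely distinct. So the number of $A$ with a positive value is uniform on $\{0,\dots,2^d-1\}$. By concavity and $H(0)=H(1)=0$,
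$$2^{-d}\sum_{t<2^d}H(t2^{-d})\le\int_0^1H(t)\,dt=\frac1{2\ln2}.\qquad∎$$

### Theorem 2 (adding one layer)

*Proof.* Condition on $W_1,\dots,W_L$. Flipping units of the last hidden layer preserves the conditional law. Apply Theorem 1 with $k$ equal to the number of earlier units. It bounds the conditional expectation of $\Phi(f_{L+1})$ by that of $\Phi$ at
$$x\mapsto\Big\langle\sum_{i\le m}B_ig_iw_i,\ h_L(x)\Big\rangle,$$
where the $w_i$ are the rows of $W_{L+1}$. Given $B$ and $g$, the sum is a centered Gaussian vector with covariance $\frac2m\sum_iB_ig_i^2\cdot I$. So this function has the conditional law of $Rf_L$.

Finally, $\mathbb P(R=0)=2^{-m}$, and $Rf_L$ has the same labels as $f_L$ when $R>0$. ∎

### Corollary 2 (monotonicity in depth)

*Proof.* Part (a) follows from Theorem 2 and Lemma 1(a).

For (b), apply Theorem 2 and Lemma 1(b) to closed balls around the input. For a norm, $\{\Delta<t\}$ is the increasing union over $t'<t$ of the events that the label is not constant on the ball of radius $t'$. For Hamming distance and $t<d$, the event $\{\Delta\le t\}$ is itself of this form.

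For (c), the conditional mean of the oscillation of $f_L$ on $K$ is $2\omega(h_L(K))$. Apply Theorem 2 and Lemma 1(d), and use $\mathbb ER\le(\mathbb ER^2)^{1/2}=1$. ∎

### Theorem 3 (uniform rate)

*Proof.* We first treat one layer. Let $Y_1,\dots,Y_m$ be independent copies of
$$Y=\big(\xi\cos\tfrac\theta2+\eta\sin\tfrac\theta2,\ \ \xi\cos\tfrac\theta2-\eta\sin\tfrac\theta2\big),$$
where $\xi,\eta$ are independent standard normal variables. These are the preactivations of two unit vectors at angle $\theta$. Put $\phi(s)=\mathbf 1\{s_1s_2<0\}$ and $q=\theta/\pi$. We claim that, for an absolute $c>0$,
$$\mathbb E\,\phi\Big(\sum_{i\le m}g_i\sigma(Y_i)\Big)\le q-cq^2.\tag{1}$$

Theorem 2 bounds the left side by $(1-2^{-m})q$. This proves (1) if $\theta=0$ or $m<640$. The left side is also at most $1/2$, because nonnegative feature vectors form an angle of at most $\pi/2$. This proves (1) if $\theta>2\pi/3$. Assume from now on that $m\ge640$ and $0<\theta\le2\pi/3$.

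With independent fair coins $B_i$, let
$$V_j=\sum_{i\le j}g_i\sigma(Y_i)+\sum_{i>j}B_ig_iY_i.$$
Then $\mathbb E\phi(V_0)\le q$, and $\mathbb E\phi(V_m)$ is the left side of (1). Fix $j$, put $t=g_jY_j$, and let $u$ be the sum of the terms of $V_j$ with $i\ne j$. The vectors $t$ and $u$ are independent. By flip symmetry,
$$\mathbb E\phi(V_{j-1})-\mathbb E\phi(V_j)=\tfrac12\,\mathbb E\big[\phi(u)+\phi(u+t)-\phi(u+(t\vee0))-\phi(u+(t\wedge0))\big].$$
The bracket is nonnegative by submodularity. It equals $2$ if $t_1>\theta$, $t_2<-\theta$ and $u\in(-\theta,0)\times(0,\theta)$. We bound the probabilities of these events for $j\le m/2$.

The event for $t$ holds if $g_j>1$ and the variables defining $Y_j$ satisfy $|\xi|<\theta$ and $\eta>2\pi$. Here we use $\sin(\theta/2)\ge\theta/\pi$. Its probability is therefore at least $c_1\theta$.

For $u$, put $P=(u_1+u_2)/2$ and $Q=(u_2-u_1)/2$. It suffices that $|P|<\theta/4$ and $\theta/4<Q<3\theta/4$. In distribution,
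$$P=P'+\rho\,\xi\cos\tfrac\theta2,\qquad Q=Q'+\rho\,\eta\sin\tfrac\theta2,\qquad\rho^2=\sum_{i>j}B_ig_i^2.$$
Here $(P',Q')$ comes from the units $i<j$, and $(P',Q')$, $\rho$, $\xi$, $\eta$ are independent.

We have $\mathbb EP'^2\le m/4$ and $\mathbb EQ'^2\le m\theta^2/8$. The variable $\rho^2$ has mean in $[m/4,m/2]$ and variance at most $5m/4$. By Chebyshev's inequality, with probability at least $1-\frac14-\frac18-\frac{80}m\ge\frac12$,
$$|P'|\le\sqrt m,\qquad|Q'|\le\theta\sqrt m,\qquad m/8\le\rho^2\le m.$$
Given such values, $P/\sqrt m$ and $Q/(\theta\sqrt m)$ are independent normal variables with means in $[-1,1]$ and standard deviations in $[1/9,1]$. Their densities are bounded below on $[-1,1]$ by an absolute constant. The two target intervals have lengths $\theta/(2\sqrt m)$ and $1/(2\sqrt m)$. So the event for $u$ has probability at least $c_2\theta/m$.

Each $j\le m/2$ thus contributes a decrease of at least $c_1c_2\theta^2/m$. Summing over $j$ proves (1).

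Now let $q_L$ be the angle between $h_L(x)$ and $h_L(y)$ divided by $\pi$, with $q_L=0$ if either vector vanishes. Then $a_L:=\mathbb Eq_L=\mathbb P(f_L(x)f_L(y)<0)$. By positive homogeneity, (1) applies conditionally on the first $L$ layers. Jensen's inequality gives $a_{L+1}\le a_L-ca_L^2$. Hence $1/a_{L+1}\ge1/a_L+c$ as long as $a_{L+1}>0$. Since $a_0=\theta/\pi$, the first bound follows.

For the second bound, $\min(T,1-T)\le2T(1-T)$, which is the probability that independent $x,y\sim\mu$ receive different labels. Different labels require opposite signs, or one zero output and one positive output. For $x\ne0$, we have $\mathbb P(h_L(x)=0)\le\sum_\ell2^{-m_\ell}$. By the symmetry of $g$, the event $f_L(x)=0<f_L(y)$ has at most half this probability. The same holds with $x$ and $y$ exchanged. ∎

### Theorem 4 (choice of activation)

*Proof.* Assume (ii). Theorem 1 compares $f$ with a perceptron multiplied by an independent nonnegative scalar. Lemma 1(b) with $K=\{x,y\}$ gives (i).

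Assume (i). Take $m=2$, $|x|=1$ and $y=\lambda x$ with $\lambda>0$. The labels agree almost surely, so the two feature vectors are almost surely linearly dependent. By continuity,
$$\tilde\sigma(s)\tilde\sigma(\lambda t)=\tilde\sigma(t)\tilde\sigma(\lambda s)\qquad\text{for all }s,t.$$
Choose $t_0\ne0$ with $\tilde\sigma(t_0)\ne0$. Then $\tilde\sigma(\lambda s)=c(\lambda)\tilde\sigma(s)$, where $c(\lambda)=\tilde\sigma(\lambda t_0)/\tilde\sigma(t_0)$ is continuous and multiplicative. Hence $c(\lambda)=\lambda^p$. Continuity at zero and nonconstancy force $p>0$. So $\tilde\sigma$ is a multiple of $|t|^p$ on each half-line.

Next take unit vectors at angle $\theta$. As $m\to\infty$, the angle between their feature vectors converges almost surely to the number $\theta'$ defined by
$$2-2\cos\theta'=\frac{\mathbb E\big(\tilde\sigma(Z\cos\theta+Z'\sin\theta)-\tilde\sigma(Z)\big)^2}{\mathbb E\,\tilde\sigma(Z)^2},$$
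where $Z'$ is an independent copy of $Z$. By (i), $\theta'\le\theta$. Divide by $\theta^2$ and let $\theta\to0$. Fatou's lemma gives $\mathbb E\,\tilde\sigma'(Z)^2\le\mathbb E\,\tilde\sigma(Z)^2$, that is,
$$p^2\,\mathbb E|Z|^{2p-2}\le\mathbb E|Z|^{2p}.$$
The left side is infinite if $p\le1/2$. Otherwise the right side equals $(2p-1)\mathbb E|Z|^{2p-2}$. Thus $p^2\le2p-1$, and $p=1$. ∎

### Theorem 5 (upper bound on $p(K)$)

*Proof.* We may assume $r>0$. By Corollary 1 and Lemma 1(b), it suffices to consider $f^{\rm lin}(x)=\langle U^\top\xi,x\rangle+b$, where $(\xi,b)$ is independent of $U$. Condition on $(\xi,b)$. If $\xi=0$, the label is constant. Otherwise the labels are those of $\langle\gamma,x\rangle+\beta$ for a fixed number $\beta$.

Put $Z=\langle\gamma,x_0\rangle$ and $M_\pm=\max_{x\in K}\pm\langle\gamma,x-x_0\rangle$. Both $M_\pm$ are $r$-Lipschitz functions of $\gamma$. An $r$-Lipschitz function of a standard Gaussian vector has variance at most $r^2$, by the Gaussian Poincaré inequality [4]. Hence
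$$\mathbb EM_\pm=\omega(K),\qquad\operatorname{Var}M_\pm\le r^2.\tag{2}$$
If the label is not constant on $K$, then $|Z+\beta|\le\max(M_+,M_-)$. For any $\eta>0$, this has probability at most
$$\mathbb P\big(|Z+\beta|\le\omega(K)+\eta\big)+\frac{2r^2}{\eta^2}\le\mathbb P\big(|Z|\le\omega(K)\big)+\eta+\frac{2r^2}{\eta^2}.$$
We used that centered intervals have the largest Gaussian measure for their length, and that the density of $|Z|$ is less than one. Take $\eta=r^{2/3}$. ∎

### Theorem 6 (lower bound on $p(K)$)

*Proof.* Consider any sequence of instances with $\delta\to0$, and fix $A>0$. It suffices to show that
$$p(K)\ge\mathbb P\big(|Z|\le\min(\omega(K),A)\big)-o(1).$$
Starting from $\{x_0\}$, add the points of a countable dense subset of $K$ one at a time. Each addition raises the Gaussian width by at most $r$, and the widths converge to $\omega(K)$. So some finite subset has width within $r$ of $\min(\omega(K),A)$. Since $p$ is monotone in the set, we may assume that $K$ is finite and that $\omega=\omega(K)$ is bounded.

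Rescale the weights to have unit variance, which preserves the labels. Put $\theta=\delta^{1/4}/L$. Then
$$L\theta\to0,\qquad r/\theta\to0,\qquad L/(m\theta^2)\to0.\tag{3}$$
In particular, we may assume $m^{-1/2}\le\theta$.

**Step 1: the normalized gradient.** Set $e_0=x_0$, and define
$$a_\ell=W_\ell e_{\ell-1},\qquad D_\ell=\operatorname{diag}(\mathbf 1\{a_\ell>0\}),\qquad e_\ell=\frac{\sigma(a_\ell)}{|\sigma(a_\ell)|}.$$
Starting from the output vector $g_L=g$, define backwards
$$p_\ell=\frac{D_\ell g_\ell}{|D_\ell g_\ell|},\qquad g_{\ell-1}=W_\ell^\top p_\ell.$$
If $D_\ell=0$, let $e_\ell$ be a fixed unit vector and put $p_\ell=g_\ell/|g_\ell|$.

We claim that each $g_\ell$ is standard Gaussian and independent of $W_1,\dots,W_\ell$. This holds for $\ell=L$. Assume it for $\ell$, and condition on $W_1,\dots,W_{\ell-1}$. Write $W_\ell=a_\ell e_{\ell-1}^\top+\Gamma_\ell$. Then $a_\ell,\Gamma_\ell,g_\ell$ are independent, and
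$$g_{\ell-1}=\langle a_\ell,p_\ell\rangle e_{\ell-1}+\Gamma_\ell^\top p_\ell.$$
Given $(a_\ell,g_\ell)$, the second term is standard Gaussian in $e_{\ell-1}^\perp$.

For the first term, condition on the signs of $a_\ell$. Let $J$ be the set of active units, or the set of all units if none is active. Then $p_\ell$ is uniform on the unit sphere of $\mathbb R^J$ and independent of $a_\ell$. The restriction of $a_\ell$ to $J$ has $\chi_{|J|}$-distributed length. Hence $\langle a_\ell,p_\ell\rangle$ is standard normal, and the claim follows.

**Step 2: the candidate point.** Put $\gamma=g_0$ and $s_0=\langle\gamma,x_0\rangle$. Let $X$ minimize $\operatorname{sign}(s_0)\langle\gamma,x\rangle$ over $x\in K$, with ties broken in a fixed order.

Let $c_\ell=\langle h_\ell(X),e_\ell\rangle$. If $c_\ell>0$, define $v_\ell\perp e_\ell$ by $h_\ell(X)=c_\ell(e_\ell+v_\ell)$. Otherwise put $v_\ell=0$. We track
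$$t_\ell=|v_\ell|,\qquad s_\ell=\langle g_\ell,e_\ell\rangle,\qquad s'_\ell=\langle g_\ell,e_\ell+v_\ell\rangle.$$
Initially $c_0=1+O(r)$ and $t_0=O(r)$. By (2),
$$\operatorname{sign}(s_0)\,s'_0=|s_0|-\omega+o_{\mathbb P}(1).\tag{4}$$
We will show that $s_\ell$ and $s'_\ell$ barely change with $\ell$.

**Step 3: the remaining randomness in a layer.** Fix $\ell$. Write $M,a,D,g,p,\Gamma$ for $m_\ell,a_\ell,D_\ell,g_\ell,p_\ell,\Gamma_\ell$. Write $v,t,s,s'$ for the quantities at layer $\ell-1$. A subscript $i$ now denotes a coordinate.

Let $\mathcal G$ be the $\sigma$-field generated by $W_1,\dots,W_{\ell-1}$, $a$, $g$ and $\Gamma^\top p$. It determines $g_{\ell-1}$, and hence also $\gamma$, $X$ and $v$. Given the earlier layers, $a$ and $g$, the Gaussian matrix $(I-pp^\top)\Gamma$ is independent of $\Gamma^\top p$. So given $\mathcal G$, the vector $(I-pp^\top)\Gamma v$ is $t$ times a standard Gaussian vector in $p^\perp$.

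Add an independent Gaussian component along $p$ to that standard vector, or use a fresh Gaussian vector if $t=0$. This produces $\zeta\sim N(0,I_M)$, independent of $\mathcal G$, such that
$$z:=W_\ell v=(s'-s)\,p+t\,(I-pp^\top)\zeta.\tag{5}$$
In particular, $a,g,\zeta$ are independent standard Gaussian vectors. We will not need independence between different layers.

**Step 4: error terms.** For real $a,z$, let $\varepsilon(a,z)=\sigma(a+z)-\mathbf 1\{a>0\}(a+z)$. This function is 1-Lipschitz in $z$ and vanishes when $|z|\le|a|$.

Fix $\tau\ge1$. Below, $C$ denotes constants that depend only on $\tau$. Put $u_i=\theta(|\zeta_i|+6\tau|g_i|)$ and $I_i=\mathbf 1\{|a_i|\le u_i\}$. Put $\nu=|\sigma(a)|$ and $\rho=|Dg|$. Let $\eta_\ell$ be the sum of $\theta$ and the following seven terms:
$$\Big|\frac{2\nu^2}M-1\Big|,\qquad\Big|\frac{2\rho^2}M-1\Big|,\qquad\Big|\frac{2|D\zeta|^2}M-1\Big|,\qquad\theta|\langle p,\zeta\rangle|,$$
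$$\frac1{M\theta^2}\sum_iu_i^2I_i,\qquad\frac1M\sum_ig_i^2I_i,\qquad\frac1{\sqrt M}\sup_{0\le t'\le\theta}\Big|\sum_ig_i\,\varepsilon(a_i,t'\zeta_i)\Big|.$$

Each term has mean at most $C\theta$:

- The variables $\nu^2$, $\rho^2$ and $|D\zeta|^2$ are sums of $M$ independent terms of mean $1/2$ and variance $5/4$, and $M^{-1/2}\le\theta$.
- The variable $\langle p,\zeta\rangle$ is standard normal.
- For the fifth and sixth terms, use $\mathbb P(I_i=1\mid g,\zeta)\le u_i$.
- The last sum vanishes at $t'=0$. Its derivative in $t'$ is $\sum_ig_id_i$, where $d_i$ depends only on $(a_i,\zeta_i,t')$ and $|d_i|\le|\zeta_i|$. This derivative has mean absolute value at most $\sqrt M$. Integrate over $[0,\theta]$.

By (3) and Markov's inequality,
$$\sum_{\ell\le L}\eta_\ell\to0\quad\text{in probability}.\tag{6}$$

**Step 5: one layer.** Suppose that $c_{\ell-1}>0$, $t\le\theta$ and $|s|,|s'|\le\tau$. Suppose also that $\eta=\eta_\ell$ is below a small constant depending on $\tau$. We show that $\nu>0$, $c_\ell>0$, and
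$$t_\ell^2\le t^2+C\Big(\frac1M+\theta^2\eta\Big),\qquad|s_\ell-s|+|s'_\ell-s'|\le C\eta.\tag{7}$$

The definition of $\eta$ gives $\nu,\rho\ge\sqrt M/2$ and $|\rho/\nu-1|\le C\eta$. By (5), $z=t\zeta+\lambda p$ with $\lambda=s'-s-t\langle p,\zeta\rangle$, so $|\lambda|\le3\tau$. Thus $|\lambda p_i|\le6\tau|g_i|/\sqrt M$, and both $|z_i|$ and $|t\zeta_i|$ are at most $u_i$. The two properties of $\varepsilon$ give
$$\Big|\sum_ig_i\,\varepsilon(a_i,z_i)\Big|\le\Big|\sum_ig_i\,\varepsilon(a_i,t\zeta_i)\Big|+\frac{6\tau}{\sqrt M}\sum_ig_i^2I_i\le C\eta\sqrt M.\tag{8}$$

Let $\varphi=\sigma(a+z)-\sigma(a)$. Then $\varphi_i=(Dz)_i$ when $I_i=0$, and $|\varphi_i|\le u_i$ always. Since $Dp=p$, equation (5) gives the orthogonal decomposition $Dz=(s'-s)p+t(I-pp^\top)D\zeta$. Therefore
$$|\varphi|^2\le4\tau^2+t^2|D\zeta|^2+M\theta^2\eta,$$
and hence
$$\frac{|\varphi|^2}{\nu^2}\le t^2+C\Big(\frac1M+\theta^2\eta\Big)\le C\theta^2.$$

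Put $\kappa=\langle\varphi,e_\ell\rangle/\nu$, so that $|\kappa|\le C\theta\le C\eta$. By homogeneity, $h_\ell(X)=c_{\ell-1}(\nu e_\ell+\varphi)$. It follows that
$$c_\ell=c_{\ell-1}\,\nu(1+\kappa)>0,\qquad t_\ell\le\frac{|\varphi|}{\nu(1+\kappa)}.$$
This proves the first inequality in (7).

Finally, $\langle p,a\rangle=s$ and $\langle p,a+z\rangle=s'$. Therefore
$$s_\ell=\frac\rho\nu\,s,\qquad s'_\ell=\frac{\rho s'+\sum_ig_i\,\varepsilon(a_i,z_i)}{\nu(1+\kappa)}.$$
Together with (8), this proves the second inequality in (7).

**Step 6: all layers.** Work on the event $|s_0|,|s'_0|\le\tau/2$. As long as the hypotheses of Step 5 have held, summing (7) gives
$$t_\ell^2\le t_0^2+C\Big(\frac Lm+\theta^2\sum_{j\le L}\eta_j\Big),\qquad|s_\ell-s_0|+|s'_\ell-s'_0|\le C\sum_{j\le L}\eta_j.$$
By (3) and (6), the right sides are $o_{\mathbb P}(\theta^2)$ and $o_{\mathbb P}(1)$. Outside an event of vanishing probability, the hypotheses therefore hold at every layer, by induction.

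The pair $(s_0,s'_0)$ is bounded in probability, and $\tau$ was arbitrary. So
$$s_L=s_0+o_{\mathbb P}(1),\qquad s'_L=s'_0+o_{\mathbb P}(1).$$
With probability tending to one, $f_L(x_0)=|h_L(x_0)|\,s_L$ and $f_L(X)=c_Ls'_L$, with both prefactors positive. The variable $s_0$ is standard normal and so has a bounded density. By (4), the two outputs have opposite signs with probability at least $\mathbb P(|Z|\le\omega)-o(1)$. ∎

### Corollary 3 (Hamming distance)

*Proof.* Fix $a>0$ and let $k=\lfloor\frac a2\sqrt{d/\ln d}\rfloor$. Let $K$ be the Hamming ball of radius $k$ around $x$, divided by $\sqrt d$. Rescaling the inputs preserves the hypotheses of Theorem 5 and the labels of a standard network. The set $K$ is an $r$-perturbation set with $r=2\sqrt{k/d}=O((d\ln d)^{-1/4})$, and
$$\omega(K)=\frac2{\sqrt d}\,\mathbb E\max_{|J|\le k}\sum_{i\in J}\gamma_i.$$

There are at most $(ed/k)^k$ sets $J$, and each sum has variance at most $k$. So the expected maximum is at most $k\sqrt{2\ln(ed/k)}=(1+o(1))k\sqrt{\ln d}$.

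Conversely, fix $\eta\in(0,1)$. The number of $\gamma_i$ exceeding $(1-\eta)\sqrt{\ln d}$ is binomial with mean $d^{1-(1-\eta)^2/2+o(1)}$, which is of larger order than $k$. So the maximum, which is nonnegative, is at least $(1-\eta)k\sqrt{\ln d}$ with probability tending to one. Hence $\omega(K)\to a$.

Since $\mathbb P(\Delta\le k)=p(K)$, Theorems 5 and 6 give (b). Theorem 5 alone gives
$$\liminf\mathbb P\big(2\Delta\sqrt{\ln d/d}>a\big)\ge\mathbb P(|Z|>a).$$
Integrating over $a$, with Fatou's lemma and $\mathbb E|Z|=\sqrt{2/\pi}$, proves the first claim in (a).

For the second claim, condition on the order of the flips. Let $K$ consist of $x$ and the next $k=\lfloor c_0d\rfloor$ strings, divided by $\sqrt d$. Then $r\le2\sqrt{c_0}$, and Doob's maximal inequality gives $\omega(K)\le4\sqrt{c_0}$. For small $c_0$, the bound in Theorem 5 is at most $1/2$. ∎

### Corollary 4 (general norms)

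*Proof.* Let $K_a$ be the closed ball of radius $a|x|/\mathbb E\|\gamma\|_*$ around $x$ in the given norm, divided by $|x|$. It is an $(a/\Lambda)$-perturbation set with $\omega(K_a)=a$. For $a<a'$,
$$p(K_a)\le\mathbb P(\bar\Delta\le a)\le p(K_{a'}).$$
Apply Theorem 5 to $K_{a'}$ and let $a'\downarrow a$ to obtain (a). Combining this with Theorem 6 for $K_a$ gives (b). ∎
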